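# Community Recovery in the Semirandom Geometric Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geometric block model was introduced in part to explain why counting triangles finds communities. We show that triangle counting is optimal, down to the constant, once the algorithm must tolerate a *monotone adversary*, who may add edges inside communities and delete edges between them.

Let $\Delta$ be the expected internal degree and $\rho$ its ratio to the expected external degree. In every fixed dimension, a parameter-free triangle-counting algorithm recovers the communities exactly when $\rho>2$ and $\Delta\ge C\log n$. When $\rho<2$, an adversary who changes a vanishing fraction of the edges makes every estimator no better than a random guess, even at polynomially large degree.

For $\rho>2$ we also find the critical degree. On the circle it is an explicit multiple of $\log n$, attained by the same algorithm. On the two-dimensional sphere it is $2\pi\log\log n$. From dimension three on, any diverging degree suffices. Finally, we extend the threshold $\rho=2$, with a polynomial-time algorithm, to all nonincreasing connection functions of bounded range.

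## 1 Introduction

Generative models let us compare clustering algorithms on graphs whose correct partition is known. The best understood is the stochastic block model (SBM), where the threshold for exact recovery is known (Abbe et al., 2016; Mossel et al., 2015). A sparse SBM has almost no triangles, however, and so it cannot account for the heuristics that delete edges lying in few triangles (Radicchi et al., 2004; Tsourakakis et al., 2017).

Galhotra, Mazumdar, Pal and Saha (2023) asked for a theoretical explanation of these heuristics and proposed the *geometric block model* (GBM). Each vertex has a hidden position on a sphere. Two vertices are adjacent if they are within distance $r_s$ and in the same cluster, or within distance $r_d<r_s$ and in different clusters. On the circle, with $r_s=a\log n/n$ and $r_d=b\log n/n$, their triangle-counting guarantee needs $a$ somewhat larger than $2b$. Their lower bound only requires $a\ge\max(1,b+1/2)$.

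Later work considered active learning (Chien et al., 2020) and spectral methods (Avrachenkov et al., 2021). Yu and Su (2026) showed that $a=b+O(\sqrt b)$ suffices for large $b$, so the factor two is not needed when the input follows the model exactly. For related models with observed positions, see Abbe et al. (2021) and the sharp thresholds of Gaudio et al. (2024) and Gaudio and Jin (2025).

An explanation of a practical heuristic should survive departures from the model. A standard test is the *semirandom* model (Blum and Spencer, 1995; Feige and Kilian, 2001), in which an adversary strengthens the planted partition in any way it likes. In the two-community SBM this leaves the exact recovery threshold unchanged (Hajek et al., 2016). Moitra, Perry and Wein (2016) showed that it moves the weak recovery threshold, by at most a constant factor. They asked for semirandom analogues of classical thresholds, and suggested robustness as a reason why practitioners prefer certain algorithms. Péché and Perchet (2020) treated geometry as a perturbation of the SBM. To our knowledge, monotone adversaries have not been studied in the GBM.

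We find that they have a far larger effect there. Helpful changes can destroy essentially all information about the clusters, even at nearly linear degree. At sufficiently large logarithmic degree and above, the threshold for this to happen is the point where triangle counting stops working. In particular, the factor two in the bound of Galhotra et al. is necessary for every robust algorithm.

## 2 Description of Our Results

### 2.1 Semirandom Geometric Block Model

Let $S^t\subset\mathbb R^{t+1}$ be the unit sphere, and let $B_t(r)$ be the normalized volume of a cap of Euclidean radius $r$.

**Definition (Geometric block model).** Split $n$ vertices uniformly at random into clusters $V_+,V_-$ of equal size, with labels $\sigma\in\{\pm1\}^n$. Give the vertices independent uniform positions $X_u\in S^t$. In $G\sim{\rm GBM}_t(r_s,r_d)$, the pair $uv$ is an edge if $\sigma_u=\sigma_v$ and $\|X_u-X_v\|\le r_s$, or if $\sigma_u\neq\sigma_v$ and $\|X_u-X_v\|\le r_d$.

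We write
$$\Delta=\tfrac n2B_t(r_s),\qquad \rho=(r_s/r_d)^t .$$
Throughout, $t$ and $\rho$ are fixed and $1\le\Delta=o(n/\log n)$. A vertex has on average about $\Delta$ neighbors in its own cluster and $\Delta/\rho$ in the other. "With high probability" (w.h.p.) means with probability $1-o(1)$.

**Definition (Monotone adversary).** A *modification* $G'$ of $G$ is obtained by adding intra-cluster edges and deleting inter-cluster edges. An estimator sees only $G'$.

- It achieves *robust exact recovery* if, w.h.p. over $G$, it returns $\pm\sigma$ on every modification.
- It achieves *robust almost exact recovery* if the same holds with $o(n)$ errors.
- The clusters *can be hidden* if there is one randomized rule for choosing $G'$, given $G$, the labels and the positions, under which $\langle\hat\sigma,\sigma\rangle/n\to0$ in probability for every estimator $\hat\sigma\in\{\pm1\}^n$.

In the last item the estimator knows the adversary's rule and has unlimited time.

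### 2.2 Clustering Algorithm

> **Algorithm 1** (Cluster recovery by triangle counting)
> 1. For each edge of the input graph, count the triangles containing it.
> 2. While the graph is connected, delete a remaining edge of smallest count. Do not update the counts.
> 3. Return the connected components.

The algorithm needs none of the model parameters. We first describe the one-dimensional case. Following Galhotra et al., Theorem 1 and its proof use arc length on a circle of circumference one.

Let $I(x,y)=x\log(x/y)-x+y$. For $b>0$, let $\mu>2b$ solve $I(\mu,2b)=1$, and put
$$a^*(b)=\min_{1/2\le z<1}\frac{1-\mu\log z}{1-z}.$$

**Theorem 1 (Sharp threshold in one dimension).** *Consider ${\rm GBM}_1(\frac{a\log n}n,\frac{b\log n}n)$ with $a>b>0$. If $a>a^*(b)$, Algorithm 1 achieves robust exact recovery. If $a<a^*(b)$, the clusters can be hidden.*

For large $b$ one has $a^*(b)=2b+4\sqrt b+O(1)$. Table 1 gives some values.

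| $b$ | 0.01 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Sufficient $a$ without an adversary (Galhotra et al.) | 3.18 | 8.96 | 12.63 | 15.9 | 18.98 | 21.93 |
| Threshold $a^*(b)$ with an adversary | 2.64 | 7.95 | 11.62 | 14.90 | 17.97 | 20.92 |

*Table 1: The semirandom threshold and the original triangle-counting guarantee.*

**Theorem 2 (The critical ratio is two).** *Consider ${\rm GBM}_t(r_s,r_d)$ for any $t\ge1$.*

1. *If $\rho>2$, there is $C=C(t,\rho)$ such that Algorithm 1 achieves robust exact recovery whenever $\Delta\ge C\log n$.*
2. *If $\rho<2$, the clusters can be hidden by an adversary who makes $o(n\Delta)$ changes in expectation.*

Without an adversary, the problem is easy for every $\rho>1$ when $\Delta\gg\log n$. Nearby vertices of one cluster have almost the same neighborhood, while the neighborhoods of vertices in different clusters differ in $\Omega(\Delta)$ elements.

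The number two has a geometric meaning. If a cluster is divided along a smooth surface, a vertex at the surface has half of its neighbors on the other side. The same observation underlies the contagion threshold of Morris (2000). We show that when $\Delta/2<\Delta/\rho$, the entire bipartite graph across the surface can be passed off as inter-cluster edges.

### 2.3 The Critical Degree in Higher Dimensions

**Theorem 3 (Critical degree).** *Fix $\rho>2$ and $\epsilon>0$.*

1. *If $t=2$ and $\Delta\le(2\pi-\epsilon)\log\log n$, the clusters can be hidden.*
2. *If $t=2$ and $\Delta\ge(2\pi+\epsilon)\log\log n$, robust almost exact recovery is possible.*
3. *If $t\ge3$ and $\Delta\to\infty$, robust almost exact recovery is possible.*

The condition $\Delta\to\infty$ is necessary, since at bounded degree a positive fraction of the vertices are isolated.

The constant $2\pi$ does not depend on $\rho$, for the following reason. The bipartite graph across a curve breaks apart where the curve passes through a suitable empty region. The smallest such region turns out to be a square of side $r_s$, which is empty with probability about $e^{-\Delta/\pi}$. Empty squares are therefore about $e^{\Delta/2\pi}r_s$ apart. The resulting pieces also occur by chance among the inter-cluster edges when they have somewhat fewer than $\log n$ vertices. For $t\geq3$, isolated holes cannot break up a dividing surface.

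The estimator in Theorem 3 uses exhaustive search, and we do not know whether it can be made efficient. We also leave open the case $\rho=2$ and the best constant $C$ for robust exact recovery when $t\ge2$.

### 2.4 General Connection Functions

Let $f_s,f_d:[0,\infty)\to[0,1]$ be fixed nonincreasing functions that vanish on $(1,\infty)$. In the *soft* model of range $r$, edges are independent given the labels and positions. The pair $uv$ is an edge with probability $f_s(\|X_u-X_v\|/r)$ if $\sigma_u=\sigma_v$, and with probability $f_d(\|X_u-X_v\|/r)$ otherwise.

Put $\Delta=\frac n2B_t(r)$. Let $R_s(q)=\sup\{x:f_s(x)>q\}$, with $\sup\emptyset=0$, and define $R_d$ likewise. With the convention $0/0=0$, set
$$\rho=\sup_{0<q<1}\big(R_s(q)/R_d(q)\big)^t\in[0,\infty].$$
For the GBM, with $r=r_s$, this agrees with the earlier definition.

**Theorem 4 (Soft model).** *If $\rho>2$, there are a constant $C$ and a polynomial-time algorithm achieving robust almost exact recovery whenever $\Delta\ge C\log n$. If $\rho<2$, the clusters can be hidden with $o(n\Delta)$ changes in expectation.*

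Here $C$ and the exponent of the running time depend on $t$, $f_s$ and $f_d$.

### 2.5 Two Standard Facts

**(F1)** *If $s\to0$, a $1-o(1)$ fraction of $S^t$ can be covered by disjoint blocks, each the image of a Euclidean cube of side $s$ under a map that preserves volume and changes distances by a factor $1+o(1)$.*

To see this, cover all but an $\epsilon$ fraction of the sphere by finitely many disjoint caps of radius at most $\epsilon$. Tile their equal-area azimuthal charts by cubes, and let $\epsilon\to0$ slowly.

**(F2)** *Consider events of probability at most $p\le 1/4$, each determined by vertex counts in subsets of its own region. Suppose that each is the union of an increasing and a decreasing event, and that each region meets $O(1)$ others. Then any $j$ of them occur together with probability at most $(4p)^{cj}$, for a constant $c>0$.*

Indeed, choose $j'=\Omega(j)$ events with disjoint regions. For each of the $2^{j'}$ ways to specify whether the increasing or the decreasing event occurs, at least half have the same type. Negative association of the counts (Dubhashi and Ranjan, 1998) bounds their joint probability by $p^{j'/2}$.

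We use (F2) together with the bound $(ed)^j$ on the number of connected $j$-sets through a given vertex in a graph of maximum degree $d$.

Sections 3 to 6 prove Theorems 1 to 4 in order. The proofs of Lemmas 5, 8 and 11 are in Appendices A, B and C.

## 3 The Semirandom Model in One Dimension: Proof of Theorem 1

### 3.1 Impossibility Result

We begin with a criterion that holds in every dimension. In the *Poisson model*, the two clusters are independent Poisson processes, each with $n/2$ points on average. For $W\subset V_s$, let $\partial W$ be the bipartite graph formed by the edges of $G$ between $W$ and $V_s\setminus W$, without isolated vertices.

Take $N$ disjoint blocks of equal volume that cover a $1-o(1)$ fraction of the sphere, and a sequence $\eta_n\to0$. A block is *loose* if it contains sets $W_+\subset V_+$ and $W_-\subset V_-$ with the following properties.

- $W_+\cup W_-$ is farther than $r_s$ from the complement of the block, and omits at most $\eta_nn/N$ vertices of the block.
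- For each sign $s$, the block contains a copy of $\partial W_s$, not necessarily induced, whose $W_s$-side lies in $W_s$ and whose other side lies in $V_{-s}\setminus W_{-s}$.
- The graphs $\partial W_+$, $\partial W_-$ and these two copies are pairwise vertex-disjoint.

**Lemma 5.** *Suppose that $\log^2n\le N\le n^{2/3}$, and that in the Poisson model each block is loose with probability $1-o(1)$, uniformly over the blocks. Then the clusters can be hidden.*

Now let $a<a^*(b)$, and define
$$J(\nu)=\max_{1/2\le z\le1}\{(1-z)a+\nu\log z\}.$$
Our assumption says that $J(\mu)<1$. Choose $2b<\nu_1<\nu<\nu_2<\mu$ with $J(\nu_1)<1$, and note that $I(\nu_2,2b)<1$.

Let $\mathcal H$ be the bipartite graph with edges $u_jv_k$ for all $j,k\ge1$ satisfying $j+k\le\frac\nu2\log n$. Call a point $y$ of the circle *weak for $V_s$* if the edges of $V_s$ passing over $y$ form a subgraph of $\mathcal H$, with the two sides of $y$ as its sides. Call $y$ *strong* if the inter-cluster edges among the vertices within $r_d$ of $y$ contain $\mathcal H$. Both properties depend only on the vertices within $r_s$ of $y$.

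**Lemma 6.** *In the Poisson model, a fixed point is weak for $V_s$ with probability at least $n^{-J(\nu_1)-o(1)}$, and strong with probability at least $n^{-I(\nu_2,2b)-o(1)}$.*

*Proof.* Measure length in units of $\log n/n$, so that each cluster has intensity $\frac12\log n$. Suppose an event holds w.h.p. after the intensity is multiplied by a fixed step function $\phi$ on a bounded interval. Then its original probability is at least $n^{-\kappa-o(1)}$, where
$$\kappa=\tfrac12\int(\phi\log\phi-\phi+1),$$
summed over the clusters that were changed. This holds because, under the new law, the log-likelihood ratio has mean $\kappa\log n$ and variance $O(\log n)$.

*Weak points.* Let $z=\min\{1,\max\{1/2,\nu_1/a\}\}$, which attains the maximum in $J(\nu_1)$, and let $g=\max\{0,a-2\nu_1\}$. Take $\phi=0$ within distance $g/2$ of $y$, and $\phi=z$ at distances between $g/2$ and $a-g/2$. Then
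$$\kappa=g/2+(a-g)(z\log z-z+1)=J(\nu_1),\qquad z(a-g)\le\nu_1.$$
Number the vertices on each side by distance from $y$. Under the new law, w.h.p., every vertex at a distance $x\le a-g/2$ has number $\frac z2(x-g/2)\log n+o(\log n)$. The endpoints of an edge over $y$ have distances $x,x'\geq g/2$ with $x+x'\le a$. Their numbers therefore sum to at most $(\nu_1/2+o(1))\log n$, so $y$ is weak.

*Strong points.* Take $\phi=\nu_2/(2b)$ within distance $b$ of $y$, in both clusters. Then $\kappa=I(\nu_2,2b)$. Under the new law, w.h.p., the $j$-th closest vertex of either cluster is at distance $2bj/(\nu_2\log n)+o(1)$, for all $j\le\frac\nu2\log n$. If $j+k\le\frac\nu2\log n$, the $j$-th vertex of $V_+$ and the $k$-th vertex of $V_-$ are thus within $b\nu/\nu_2+o(1)<b$ of each other. ∎

*Proof of impossibility in Theorem 1.* Divide the circle into $N=\lceil\log^2n\rceil$ equal blocks. Near each end of a block, take four windows of length $\log^{-3}n$, separated from one another and from that end by gaps of the same length.

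Each window allows $n^{1-o(1)}$ independent trials of Lemma 6. So w.h.p. each set of four windows contains, from left to right, a weak point for $V_+$, two strong points, and a weak point for $V_-$.

Let $W_s$ consist of the vertices of $V_s$ between its two weak points. Then $\partial W_s$ is a subgraph of two disjoint copies of $\mathcal H$. The left pair of strong points supplies two such copies between $W_+$ and $V_-\setminus W_-$. The right pair supplies two between $W_-$ and $V_+\setminus W_+$. The omitted vertices lie in an $O(1/\log n)$ fraction of the block. Thus the block is loose w.h.p., and Lemma 5 applies. ∎

### 3.2 Analysis of Algorithm 1

Let ${\rm out}(u)$ be the number of neighbors of $u$ in the other cluster, in the original graph $G$. The next lemma is deterministic and uses no geometry.

**Lemma 7.** *Suppose there is a number $E_S$ such that*

1. *${\rm out}(u)+{\rm out}(v)\le E_S$ for every inter-cluster edge $uv$ of $G$;*
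2. *each cluster is connected by those edges of $G$ that lie in at least $E_S$ triangles within the cluster.*

*Then Algorithm 1 returns the clusters on every modification of $G$.*

*Proof.* If $uv$ is an inter-cluster edge, each common neighbor of $u$ and $v$ is joined to one of them by another inter-cluster edge. The adversary cannot create such edges, so $uv$ lies in at most $E_S-2$ triangles of $G'$.

The adversary cannot destroy triangles within a cluster, so the edges in condition 2 have count at least $E_S$ in $G'$. The graph therefore becomes disconnected before any of these edges is deleted. At that moment its components are the two clusters. ∎

*Proof of recovery in Theorem 1.* Since $a>a^*(b)$, there are $\nu>\mu$ and $z\in[1/2,1)$ with $(1-z)a+\nu\log z>1$. In particular $a>2$. Take $E_S=\nu\log n$.

Given that $uv$ is an inter-cluster edge, ${\rm out}(u)+{\rm out}(v)-2$ has law ${\rm Bin}(n-2,2r_d)$. It exceeds $E_S-2$ with probability at most $n^{-I(\nu,2b)+o(1)}$. There are $O(n\log n)$ edges in expectation and $I(\nu,2b)>1$, so condition 1 holds w.h.p.

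Since $a>2$, w.h.p. all consecutive vertices of a cluster are within $r_s$ of each other. Consider two vertices of one cluster at distance $x\le r_s$. The probability that the arc between them contains no vertex of the cluster, and that they have fewer than $E_S$ common neighbors in the cluster, is at most
$$z^{-E_S}\big(1-x-2(1-z)(r_s-x)\big)^{n/2-2}\le n^{-(1-z)a-\nu\log z+o(1)}.$$
Here we used $2(1-z)\le1$. Summing over edges gives condition 2. ∎

Joint bounds for a gap and a triangle count also appear in Yu and Su (2026). For small $b$, their sufficient condition for edge deletion without an adversary coincides with $a>a^*(b)$.

## 4 The Critical Ratio in Every Dimension: Proof of Theorem 2

### 4.1 Impossibility Result

The adversary will exploit a transformation that preserves the law of a vertex and reverses almost all labels in a block. A *state* $\omega=(x,s,z)$ consists of a position, a label and an auxiliary number. States carry the uniform measure, and we ignore null sets.

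**Lemma 8 (Unfolding).** *Let $\lambda>2^{-1/t}$ and $\epsilon>0$. For all small $h>0$ there is a measure-preserving involution $T$ of $[0,1]^t\times\{\pm1\}\times[0,1)$ with the following properties.*

1. *$T$ fixes every state whose position is within $h$ of the boundary of the cube.*
2. *On a set of positions of volume at least $1-\epsilon$, called plain, $T(x,s,z)=(x,-s,z)$.*
3. *If $\omega,\omega'$ have equal labels and are at distance $d\le h$, and $T\omega,T\omega'$ have different labels, then $T\omega,T\omega'$ are at distance at most $\lambda d$.*

*Proof of impossibility in Theorems 2 and 4.* We work in the soft model, which includes the GBM. Since $\rho<2$, there is $\lambda\in(2^{-1/t},1)$ with $\lambda^t\rho<1$. If $x>0$ and $0<q<f_s(x)$, then $\lambda x\le\lambda R_s(q)<R_d(q)$, so $f_d(\lambda x)>q$. Hence
$$f_s(x)\le f_d(\lambda x)\qquad(x>0).\tag{4.1}$$
Fix $\epsilon>0$ and apply Lemma 8 with some $\lambda'\in(2^{-1/t},\lambda)$. Use (F1) to place a rescaled copy of $T$ in each of $N$ blocks of side $2r/h$.

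*The adversary.* Attach an independent uniform auxiliary number to each vertex. Generate the edges from independent uniform variables $U_{uv}$, so that $uv$ is an edge when $U_{uv}$ is below its edge probability. The adversary can sample these variables from their conditional law.

For $\xi\in\{0,1\}^N$, let $\omega^\xi$ be the configuration obtained by applying $T$ to every vertex in the blocks with $\xi_j=1$. Let $\sigma^\xi$ be its labels, and let $G^\xi$ be its graph, built with the same $U_{uv}$.

Suppose that $u,v$ have equal labels and distance $d\le r$ in one of these configurations, and different labels and distance $d'$ in another. One of the two vertices is moved by $T$, so by property 1 they lie in the same block. Property 3 gives $d'\le\lambda d$. By (4.1),
$$f_s(d/r)\le f_d(d'/r).\tag{4.2}$$
The same inequality is trivial when $d>r$.

Define a graph $G^*$ as follows.

- If $u,v$ have equal labels in some configuration, make them adjacent when they are adjacent in at least one such configuration.
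- Otherwise, make them adjacent when they are adjacent in all configurations.

By (4.2), $G^*$ is a modification of every $G^\xi$ with respect to its own labels. It depends only on $U$ and on the orbit $\{\omega^\xi\}$. The adversary outputs $G^*$.

*No estimator succeeds.* First let the labels be independent fair signs. Then $\omega^\xi$, with $\xi$ independent and uniform, has the same law as $\omega$, and we may regard it as the true configuration. Condition on $\omega$, on $U$ and on the estimator's randomness. This fixes $\hat\sigma$.

The plain vertices contribute $\sum_j(-1)^{\xi_j}Y_j$ to $\langle\hat\sigma,\sigma^\xi\rangle$, where $Y_j$ is fixed and $|Y_j|$ is at most the number of vertices in block $j$. With probability $1-O(1/n)$, at most $2\epsilon n$ vertices are not plain, and every block has $O(\Delta+\log n)=o(n/\log n)$ vertices. Hoeffding's inequality then gives
$$\Pr\big(|\langle\hat\sigma,\sigma^\xi\rangle|>3\epsilon n\big)=O(1/n).$$
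Our model is obtained by conditioning the true labels to be balanced, an event of probability $\Theta(n^{-1/2})$. The bound remains $o(1)$, uniformly over estimators.

*Few pairs are changed.* Two plain vertices within distance $r$ lie in one block, and have the same distance and the same relative label in every configuration. So a changed pair has an endpoint that is not plain. It is also an edge of $G^{(0,\dots,0)}$ or of $G^{(1,\dots,1)}$, by property 1. Since $T$ preserves measure and the plain set, the expected number of such pairs is $O(\epsilon n\Delta)$. This also holds for balanced labels, where the law of a pair of states changes by a factor $1+O(1/n)$.

Letting $\epsilon\to0$ slowly completes the proof. ∎

### 4.2 Analysis of Algorithm 1 in Higher Dimensions

*Proof of recovery in Theorem 2.* Choose $\beta$ and $\delta$ with
$$1/\rho<\beta<1/2,\qquad 0<\delta<1/4,\qquad(1-\delta)^t>2\beta.\tag{4.3}$$
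If $C$ is large, Chernoff and union bounds show that w.h.p. the following hold.

- Every vertex has ${\rm out}(u)\le\beta\Delta$.
- Every vertex has at least $2\beta\Delta+2$ vertices of its cluster within distance $(1-\delta)r_s$.
- Every cap of radius $\delta r_s/3$ meets both clusters.

By the second statement, each intra-cluster edge of length at most $\delta r_s$ lies in at least $2\beta\Delta$ triangles within its cluster. By the third, these edges connect each cluster. Apply Lemma 7 with $E_S=2\beta\Delta$. ∎

## 5 The Critical Degree: Proof of Theorem 3

### 5.1 Impossibility Result in Two Dimensions

*Proof of part 1.* We verify the hypothesis of Lemma 5. Use the charts of (F1), and take $(1+\gamma)r_s$ as the unit of length, where $\gamma>0$ is small. All edges within a block then have length less than one. Since $B_2(r)=r^2/4$, each cluster has intensity
$$\theta=(1+\gamma)^2\Delta/\pi\le(2-5\gamma)\log\log n.$$
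Take blocks $[0,L]^2$ with $L=n^{1/4}$, so that $N=n^{1/2+o(1)}$. Put
$$\ell=(\log n)^{1-2\gamma},\qquad k=\lceil(\log n)^{1-\gamma}\rceil,\qquad w=\log^3n.$$

*Step 1: a closed curve through empty squares.* Fix a cluster $V_s$ and consider the bonds of the lattice $\ell\mathbb Z^2$. We describe the bond from $(0,0)$ to $(\ell,0)$; the others are treated by translation and rotation.

To each point $(x,y)\in2\mathbb Z^2\cap([0.4\ell,0.6\ell]\times[-0.1\ell,0.1\ell])$ associate the diamond
$$\{(x',y'):|x'-x|+|y'-y|\le1/\sqrt2\},$$
which has area one, and the polygonal path
$$(0,0)\to(\ell/3,y)\to(2\ell/3,y)\to(\ell,0).$$
Call the bond *open* if some diamond contains no vertex of $V_s$, and each of the $O(\ell)$ paths has at most $k$ vertices of $V_s$ within distance one.

The diamonds are disjoint, $\ell^2e^{-\theta}\ge(\log n)^\gamma$, and $\ell\theta=o(k)$. So a bond is open with probability $1-o(1)$. The states of the bonds have bounded range of dependence. By counting paths, w.h.p. the block contains no self-avoiding dual path of $\lceil\log n\rceil$ closed bonds.

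Define the rectangles
$$P_+=[0,L-\sqrt L]\times[0,L],\qquad P_-=[\sqrt L,L]\times[0,L].$$
Consider the annulus of points of $P_s$ at distance between $w$ and $2w$ from its boundary. By planar duality, it contains a self-avoiding open circuit around its interior. Replace each bond of this circuit by the path through one of its empty diamonds. Paths of distinct bonds meet only at lattice points, so we obtain a Jordan curve. Let $W_s$ be the set of vertices of $V_s$ inside the curve.

*Step 2: the components of $\partial W_s$ are small.* The centers of the chosen diamonds divide the curve into $O(Lw)$ arcs. For large $\ell$, two points on different arcs can be within distance two only if they lie on one straight segment, on opposite sides of a diamond's center.

Use coordinates in which this center is the origin and the segment is horizontal. Two points outside the diamond and in opposite closed quadrants are more than distance one apart. Hence an edge of $V_s$ that meets the horizontal axis has both endpoints in $\{x>0\}$ or both in $\{x<0\}$.

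Every edge of $\partial W_s$ meets the curve. By the preceding observations, it meets only one arc, and edges sharing a vertex meet the same arc. Each component of $\partial W_s$ is therefore within distance one of a single arc. An arc is contained in two of the paths, so the component has at most $2k$ vertices. For the same reason, $\partial W_s$ is a subgraph of $O(Lw)$ disjoint copies of $K_{2k,2k}$, one for each arc.

*Step 3: copying the components.* The rectangle $[4w,\sqrt L-w]\times[4w,L-4w]$ is inside the curve of $W_+$, outside the curve of $W_-$, and far from both curves. It contains $\Omega(L^{3/2})$ disjoint squares of constant side whose points are within $r_d$ of one another on the sphere.

Each square contains exactly $2k$ vertices of each cluster with probability $\exp(-O(k\log k))=n^{-o(1)}$, independently of the others. So w.h.p. there are $L^{3/2-o(1)}\gg Lw$ disjoint copies of $K_{2k,2k}$ between $W_+$ and $V_-\setminus W_-$. They contain a copy of $\partial W_+$. The mirror-image rectangle supplies a copy of $\partial W_-$.

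The omitted vertices lie in a fixed region of area $O(L^{3/2})$. Thus the block is loose w.h.p. ∎

### 5.2 A Recovery Rule for Sparse Graphs

At small degree some inter-cluster edges lie in many triangles, but they occur only in small patches. Our estimator looks for a labeling whose exceptional vertices form equally small patches.

Fix $\beta$ as in (4.3). Given $G'$ and a labeling $\tau\in\{\pm1\}^n$, call an edge *cut* if $\tau$ differs on its endpoints. Call a vertex *strained* if it meets at least $\beta\Delta$ cut edges. Link two strained vertices if a path of at most $\Delta^2$ cut edges joins them, and call the resulting connected components *groups*.

The labeling is *admissible* if $\sum_u\tau_u=0$ and
$$\sum_{\text{groups }\mathcal C}\big(e^{|\mathcal C|/\Delta}-1\big)\le ne^{-\sqrt\Delta}.\tag{5.1}$$
The estimator returns any admissible labeling.

**Lemma 9.** *If $\Delta\to\infty$, the groups of every admissible labeling satisfy $\max|\mathcal C|\le\Delta\log(n+1)$, and $\sum|\mathcal C|^p=o(n/\Delta)$ for each fixed integer $p\geq1$.*

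*Proof.* Both statements follow from (5.1), the second by $x^p\le p!\,(e^x-1)$. ∎

**Lemma 10.** *If $\Delta\to\infty$, then w.h.p. $\sigma$ is admissible for every modification of $G$.*

*Proof.* Choose $\eta>0$ with $(1+\eta)^t/\rho<\beta$. Partition the sphere into pieces of diameter at most $\eta r_d$ and volume $\Theta(r_d^t)$, and choose a point in each. Call a piece *crowded* if one cluster has at least $\beta\Delta$ vertices within $(1+\eta)r_d$ of the chosen point. Every vertex strained for $\sigma$ lies in a crowded piece. By the Chernoff bound and (F2), any $j$ pieces are all crowded with probability at most $e^{-c\Delta j}$.

The cut edges of $\sigma$ are inter-cluster edges of $G$, so linked vertices are within distance $\Delta^2r_d$. Join two pieces if they are within this distance. The resulting graph has degree $O(\Delta^{2t})$, and each group lies in one connected set of crowded pieces.

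If $Y$ is the number of vertices in $j$ given pieces, then $\mathbb Ee^{2Y/\Delta}\le e^{O(j)}$. The function $e^{x/\Delta}-1$ is superadditive. By Cauchy–Schwarz, the maximum over $G'$ of the left side of (5.1) has expectation at most
$$n\sum_{j\ge1}\big(O(\Delta^{2t})\,e^{-c\Delta/2}\big)^j\le ne^{-c'\Delta}.$$
Markov's inequality finishes the proof. ∎

**Lemma 11.** *Assume the hypotheses of part 2 or part 3 of Theorem 3, and that $\Delta=O(\log n)$. Then w.h.p., for every modification, every admissible labeling is constant on each cluster apart from $o(n)$ vertices.*

*Proof of parts 2 and 3 of Theorem 3.* If $\Delta\ge C\log n$, use Theorem 2. Otherwise, Lemma 10 shows that an admissible labeling exists. Any such labeling is balanced, so by Lemma 11 it agrees with $\sigma$ or $-\sigma$ on all but $o(n)$ vertices. ∎

## 6 General Connection Functions: Proof of Theorem 4

Impossibility was proved in Section 4.1. For recovery, we replace the two endpoints of an edge by two sets of bounded size and count their common neighbors. We then chain overlapping sets, as in clique percolation (Palla et al., 2005).

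Since $\rho>2$, there are $x,y>0$ and $q\in(0,1)$ with $x^t>2y^t$ and $f_s(x)>q>f_d(y)$. Choose a small $\delta>0$ and a number $\vartheta$ with
$$2(y+\delta)^t<\vartheta<(x-\delta)^t.$$
For a set $A$ of $k$ vertices, let $\Gamma(A)$ be the set of vertices outside $A$ adjacent to at least $qk$ members of $A$. Call a subset of a cluster *tight* if it lies in a cap of radius $\delta r$, and *scattered* if its members are more than $2r$ apart.

**Lemma 12.** *If $k$ and then $C$ are chosen large enough, then w.h.p. the following hold in every modification, for both signs $s$.*

1. *If $A,A'\subset V_s$ are $k$-sets and $A\cup A'$ is tight, then $|\Gamma(A)\cap\Gamma(A')|\ge\vartheta\Delta$.*
2. *If a $k$-set $A\subset V_s$ is tight or scattered, then $|\Gamma(A)\cap V_{-s}|<\vartheta\Delta/2$.*

*Proof.* For $A\subset V_s$, a modification can only enlarge $\Gamma(A)\cap V_s$ and shrink $\Gamma(A)\cap V_{-s}$. So we may work in $G$, counting only vertices of $V_s$ in statement 1. Given the labels and the positions of $A\cup A'$, the other vertices contribute independently.

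In statement 1, each other vertex of $V_s$ contributes with probability at least
$$(1-2e^{-ck})B_t((x-\delta)r).$$
For a tight set in statement 2, each vertex of $V_{-s}$ contributes with probability at most
$$B_t((y+\delta)r)+e^{-ck}B_t((1+\delta)r).$$
For large $k$, each desired inequality fails with probability $e^{-\Omega(\Delta)}$. We take a union bound over at most $n^{2k}$ choices of the sets.

Finally, no vertex is adjacent in $G$ to two members of a scattered set, and $qk>1$ for large $k$. ∎

There is a constant $K_0$ such that any $K_0$ vertices of a cluster contain a tight or a scattered $k$-set. Indeed, if there is no scattered $k$-set, the vertices are covered by fewer than $k$ caps of radius $2r$, and hence by $O(k)$ caps of radius $\delta r$.

Put $K=20K_0$. A *committee* is a set of $K$ vertices in which every two $k$-subsets $A,A'$ satisfy $|\Gamma(A)\cap\Gamma(A')|\ge\vartheta\Delta$.

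> **Algorithm 2** (Cluster recovery in the soft model)
> 1. List all committees. Join two if they share $K-1$ members, and call the connected components *classes*.
> 2. In each class, choose a maximal family of disjoint committees. Keep the class if the union of this family has at least $0.45n$ vertices.
> 3. Fix one kept class. Give a kept class the sign $+1$ if its union shares more than $n/5$ vertices with the union of the fixed class, and the sign $-1$ otherwise.
> 4. By linear programming, find $g\in\mathbb R^n$ such that $s\sum_{v\in Q}g_v\ge1$ for every committee $Q$ in every kept class of sign $s$.
> 5. Return the signs of $g$.

*Proof of recovery in Theorem 4.* The running time is polynomial because $K$ is constant.

A committee cannot contain $K_0$ vertices of each cluster. If it did, we could choose tight or scattered $k$-sets $A\subset V_+$ and $A'\subset V_-$ inside it, and Lemma 12 would give
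$$|\Gamma(A)\cap\Gamma(A')|\le|\Gamma(A)\cap V_-|+|\Gamma(A')\cap V_+|<\vartheta\Delta.$$
So more than $95\%$ of every committee belongs to one cluster. This majority cluster is the same throughout a class.

Every tight $K$-set is a committee. W.h.p. every cap of radius $\delta r/2$ contains at least $K$ vertices of each cluster, and then all tight $K$-sets of $V_s$ lie in one class. Cover the sphere by $O(n/\Delta)$ caps of radius $\delta r$. The maximal family for this class misses fewer than $K$ vertices of $V_s$ in each cap, so the class is kept.

The unions of two kept classes share at least $2(0.95)(0.45n)-n/2>n/5$ vertices if they have the same majority cluster. Otherwise they share at most $n/10$. Hence step 3 assigns the correct signs up to a global flip, and $\sigma$ or $-\sigma$ is feasible in step 4.

For any feasible $g$, each of the $O(n/\Delta)$ caps contains fewer than $K$ vertices of a given cluster on which $g$ is zero or has the wrong sign. Otherwise, $K$ such vertices would form a committee violating its constraint. The number of errors is therefore $O(n/\Delta)=o(n)$. ∎

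## Appendix A. Proof of Lemma 5

The adversary draws independent fair signs $\epsilon_1,\dots,\epsilon_N$. In block $j$ it temporarily multiplies all labels by $\epsilon_j$. If the block is loose, it selects the two sets and the two copies by a fixed rule that depends only on the resulting labeled points in the block.

Call the selected sets $W_j$ and $W_j'$. Their true labels are $\epsilon_j$ and $-\epsilon_j$. If the block is not loose, both sets are empty. Let $S_+$ and $S_-$ be the remaining vertices of the two clusters.

The adversary turns each of the sets $W_j$, $W_j'$, $S_+$, $S_-$ into a clique. It deletes every inter-cluster edge outside the selected copies.

In the resulting graph, $W_j$ is attached to $S_+$ by one copy of $\partial W_j$ and to $S_-$ by another. The same holds for $W'_j$. All these copies are vertex-disjoint, and there are no other edges between the cliques.

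Let $\mathcal D$ list, for each $j$, the sizes of $W_j,W_j'$ and the isomorphism types of $\partial W_j,\partial W_j'$, with their sides distinguished. When there are $n$ vertices, the graph together with its partition into these cliques is isomorphic to a canonical graph $\mathcal G(\mathcal D,|S_+|)$.

We may generate the model by first drawing the labeled points and then naming them by an independent uniform permutation. The estimator thus sees a uniformly renamed copy of the canonical graph. Its output, pulled back to that graph, has the form $\Psi(\mathcal D,|S_+|,\zeta)$. Here $\zeta$ consists of the renaming and the estimator's randomness, and is independent of the points and the signs.

Now work in the Poisson model. Swapping the labels inside a block preserves its law. So $(\epsilon_j)$ is independent of $(\mathcal D,\zeta)$.

The blocks are independent and $\log^2 n\le N\le n^{2/3}$. Hence, with probability $1-n^{-\omega(1)}$, each block has at most $2n/N$ vertices, only $o(N)$ blocks are not loose, and $|S_+|+|S_-|=o(n)$.

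Fix a value of $\mathcal D$ obeying these size bounds, and fix $\zeta$. For each $i\in\{0,\dots,n\}$ for which $\mathcal G(\mathcal D,i)$ is defined, the selected sets contribute $\sum_j\epsilon_jY_j$ to the overlap of $\Psi(\mathcal D,i,\zeta)$ with the true labels. The numbers $Y_j$ are fixed and satisfy $|Y_j|\le2n/N$. By Hoeffding's inequality, for fixed $\eta>0$, this contribution exceeds $\eta n$ in absolute value for some $i$ with probability at most
$$2(n+1)e^{-\eta^2N/8}=n^{-\omega(1)}.$$

The GBM is the Poisson model conditioned on both clusters having size $n/2$, an event of probability $\Theta(1/n)$. All the failure probabilities remain $o(1)$ after this conditioning. ∎

## Appendix B. Proof of Lemma 8

We reverse the labels inside many balls. This separates nearby pairs across the boundaries of the balls, so we move a thin collar around each boundary to a place where its two halves can be superimposed. Each half is spread symmetrically around one sphere, in the manner of Steiner symmetrization.

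*The balls.* Choose disjoint closed balls $H_+,H_-$ in the open cube, with centers $c_+,c_-$, a common radius $R_0$, and total volume less than $\epsilon/3$. By the Vitali covering theorem, all but volume $\epsilon/3$ of the rest of the open cube can be covered by finitely many further disjoint closed balls $O_1,\dots,O_p$, with radii $R_i\le R_0$.

Suppressing the auxiliary coordinate, define
$$D_{0,s}=H_s\times\{s\},\qquad D_{i,s}=O_i\times\{s\}\quad(1\le i\le p).$$
Let $D$ be the union of these sets. Let $\Theta$ be the involution of $D$ that maps $D_{i,s}$ to $D_{i,-s}$ by reversing the label and, if $i=0$, translating the position.

Since $\lambda>2^{-1/t}$, we can choose $\kappa_0,\dots,\kappa_p$ close to $2^{-1/t}$ so that the numbers $\kappa_iR_i$ are distinct and
$$\kappa_i<\min(1,\lambda),\qquad\frac1{2\kappa_i^{t-1}}<\lambda.\tag{B.1}$$

*The collars.* Write a position as $c+w^{1/t}e$, where $c$ is the center of the ball of $D_{i,s}$ and $e\in S^{t-1}$. Lebesgue measure is a constant multiple of $dw\,de$. The *collar* of $D_{i,s}$ consists of the states with label $s$ and $|w-R_i^t|<2th$. It contains all states of label $s$ within $h$ of the boundary of that ball. Its inner half has $w<R_i^t$, and its outer half has $w>R_i^t$.

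Define a map $F$ on this collar as follows. The new position is
$$c_{-s}+\tilde w^{1/t}e,\qquad\tilde w=(\kappa_iR_i)^t\pm\tfrac12|w-R_i^t|,$$
with the plus sign if $z<1/2$ and the minus sign otherwise. The new auxiliary number is $2z\bmod1$. The new label is $-s$ on the inner half and $s$ on the outer half.

The map halves $w$-lengths and doubles $z$-lengths. Each half of the collar is therefore mapped bijectively, preserving measure, onto the states of one label over the shell
$$|\tilde w-(\kappa_iR_i)^t|<th$$
in $H_{-s}$. For small $h$, all the collars and all their images are pairwise disjoint and are farther than $h$ from the boundary of the cube. Inner halves and their images lie in $D$. Outer halves and their images lie outside $D$.

*The involution.* Set $T=F$ on the collars and $T=F^{-1}$ on their images. Set $T=\Theta$ on the rest of $D$, and let $T$ be the identity elsewhere.

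The map $\Theta$ exchanges the inner halves of the collars of $D_{i,s}$ and $D_{i,-s}$, and it also exchanges their images. So the rest of $D$ is $\Theta$-invariant, and $T$ is a measure-preserving involution. It reverses the label exactly on $D$. Property 1 holds by construction. Property 2 holds with the plain positions being those in $O_1\cup\dots\cup O_p$ outside the collars.

*The contraction.* In the situation of property 3, exactly one of $\omega,\omega'$ is in $D$. They therefore lie in opposite halves of one collar. Write their positions as $c+\alpha e$ and $c+\alpha'e'$, with $\alpha<R_i<\alpha'$. Then
$$d^2=(\alpha'-\alpha)^2+\alpha\alpha'\|e-e'\|^2.$$
Their new radii $\tilde\alpha,\tilde\alpha'$ both equal $\kappa_iR_i+O(h)$. For either choice of the two signs,
$$|\tilde\alpha^t-\tilde\alpha'^{\,t}|\le\tfrac12(R_i^t-\alpha^t)+\tfrac12(\alpha'^{\,t}-R_i^t)=\tfrac12(\alpha'^{\,t}-\alpha^t).$$
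By the mean value theorem, their new squared distance is at most
$$(1+O(h))\left[\frac{(\alpha'-\alpha)^2}{(2\kappa_i^{t-1})^2}+\kappa_i^2\alpha\alpha'\|e-e'\|^2\right].$$
By (B.1), this is at most $\lambda^2d^2$ when $h$ is small. ∎

## Appendix C. Proof of Lemma 11

Fix one cluster. In this appendix "vertex" means a vertex of that cluster. All the random events below depend only on the positions, so the conclusions hold simultaneously for all modifications and all admissible labelings $\tau$.

### C.1 Cells

Choose $\delta$ as in (4.3). If $t=2$, also require
$$(1-2\delta)^2(2\pi+\epsilon)>2\pi.\tag{C.1}$$
Fix a large $R$, and map $[-2R,2R]^t$ to the sphere by inverse stereographic projection. Divide this cube into *cells* by a grid of mesh $\Theta(r_s)$. Take the grid fine enough that the union of two touching cells has diameter at most $\delta r_s$ on the sphere. Cells *touch* if their closures meet. The *inner cube* $[-R,R]^t$ consists of $m^t=\Theta(n/\Delta)$ cells. Constants may depend on $R$ and $\delta$.

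A cell is *good* if it contains a vertex and at least $2\beta\Delta+2$ vertices lie within $(1-\delta)r_s$ of its center. Otherwise it is *bad*. By (F2), any $j$ cells are all bad with probability at most $q^j$, where $q=e^{-c\Delta}$. Choose a representative vertex in each good cell, and let the *color* of the cell be the value of $\tau$ there.

Suppose $u,v$ lie in equal or touching good cells and $\tau_u\ne\tau_v$. They have at least $2\beta\Delta$ common neighbors, and each of these forms a cut edge with one of them. Thus:

> $(*)$ The pair $uv$ is a cut edge, and at least one of $u,v$ is strained.

In particular, $\tau$ is constant on any good cell without a strained vertex. By Lemma 9, only $o(m^t)$ cells contain strained vertices.

It is enough to prove that w.h.p. all but $o(m^t)$ cells of the inner cube are good and have one common color. Indeed, the sum of the squared numbers of vertices in the cells has expectation $O(m^t\Delta^2)$. By Cauchy–Schwarz, the $o(m^t)$ exceptional cells then contain $o(n)$ vertices w.h.p. The fraction of the sphere outside the inner cube tends to zero as $R\to\infty$.

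We use the Phragmén–Brouwer property of the cube: if a closed set separates two points, then so does one of its components (Wilder, 1949, Chapter II).

**Lemma 13.** *Let $d\ge2$, and let $Z$ be a union of closed unit cells of $[0,m]^d$ whose components have $\ell_\infty$-diameters $d_1,d_2,\dots$. Then all but at most $\sum_id_i^{\,d}$ of the cell centers lie in one component of the complement of $Z$.*

*Proof.* We may assume that every $d_i<m$. The complement in the cube of the bounding box of a component is then connected. So no component separates two points outside all the boxes, and neither does $Z$. ∎

### C.2 Dimension Three and Higher

Call a good cell *marked* if it contains a strained endpoint of a cut edge of the cluster of length at most $\delta r_s$. Choose one such endpoint in each marked cell $Q$, and let $\mathcal C(Q)$ be its group. By $(*)$, touching good cells that are both unmarked have the same color.

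Touching marked cells have the same group. To see this, let $u,u'$ be their chosen vertices, and let $uv$ be the short cut edge at $u$. Either $uu'$ is a cut edge, or $u,v,u'$ is a path of two cut edges.

We avoid the bad cells with the Lipschitz surface construction of Dirr et al. (2010), which we recall. Index the cells by $\mathbb Z^{t-1}\times\mathbb Z$, and declare the sites outside the large cube good. Fix a level $h$. Let $\mathcal R_h$ consist of the sites below level $h$ and of all sites reachable from level $h-1$ by the following moves:

- go up one level onto a bad site;
- go down one level, changing each horizontal coordinate by at most one.

Let $F_h(x)\geq h$ be the lowest level in column $x$ that is not in $\mathcal R_h$. A self-avoiding path from level $h-1$ to level $h-1+k$ with $j$ downward moves visits $k+j$ distinct bad sites. Hence, for $k\ge1$,
$$\Pr(F_h(x)\ge h+k)\le\sum_{j\ge0}3^{t(k+2j)}q^{k+j}\le(Cq)^k.\tag{C.2}$$
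By the first kind of move, the site $(x,F_h(x))$ is good. By the second, $\mathcal R_h$ is closed downward, and $F_h$ changes by at most one between touching columns.

Consider the $m$ levels and $m^{t-1}$ columns of the inner cube. By (C.2), w.h.p. all these surfaces stay in the large cube, and $F_h(x)=h$ for all but $o(m^t)$ pairs $(x,h)$. Let $\nu(Q)$ be the number of these surfaces that contain the cell $Q$. Again by (C.2), $\Pr(\nu(Q)>k)\le\sum_{j\ge k}(Cq)^j$ for $k\geq1$. Therefore $\mathbb E\sum_Q\nu(Q)^2=O(m^t)$.

On each surface, apply Lemma 13 in dimension $t-1\ge2$ to the columns whose surface cell is marked. A component of $j$ such columns supplies $j$ distinct vertices of one group. The surface cells in the main component of the complement have a single color. The number of remaining cells, summed over all the surfaces, is at most
$$\sum_{Q\text{ marked}}\nu(Q)\,|\mathcal C(Q)|^{t-2}\le\Big(\sum_Q\nu(Q)^2\Big)^{1/2}\Big(\sum_{\mathcal C}|\mathcal C|^{2t-3}\Big)^{1/2}.$$
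By Lemma 9 this is $o(m^t)$ w.h.p.

Consequently, two independent uniform cells on a uniform level are good and have the same color with probability $1-o(1)$. The same holds with the first coordinate in place of the last.

Given two independent uniform cells of the inner cube, form a third cell using the last coordinate of one, the first coordinate of the other, and fresh uniform remaining coordinates. With probability $1-o(1)$ it has the same color as both. Hence all but $o(m^t)$ cells have one color, as required.

### C.3 Dimension Two

Let $\Lambda$ be the plane graph on the good cells in which cells sharing a side are adjacent. Identify each cell with its representative. By $(*)$, every cut edge of $\Lambda$ has a strained endpoint. Assign the edge to the group of that endpoint. If both endpoints are strained, they are in the same group. Let $E_{\mathcal C}$ be the set of edges assigned to $\mathcal C$, so that $|E_{\mathcal C}|\le4|\mathcal C|$.

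Let $K$ be a large constant. The *window* of a cell is the square of $(2K+5)^2$ cells centered at it. Call a cell a *defect* if at least one of the following holds.

1. It belongs to a set of at least $K$ bad cells that is connected under touching.
2. Its window contains more than $\Delta^2$ vertices.
3. The empty cells of its window have total spherical area at least $(1-2\delta)^2r_s^2$.

For large $K$, the first two events have probability $O(e^{-\Delta})$. A region of area $A$ is empty with probability at most $\exp(-A\Delta/(\pi r_s^2))$, and a window has a bounded number of subsets of cells. Hence
$$\Pr(\text{a given cell is a defect})=O\big(e^{-(1-2\delta)^2\Delta/\pi}\big).\tag{C.3}$$

The next lemma shows that the empty squares of Section 5.1 cannot be replaced by appreciably smaller holes. Its proof adapts the distance-function argument for the inequality of Besicovitch (1952).

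**Lemma 14.** *Let $Q$ be a cell that is not a defect. Every closed walk of $\Lambda$ in the window of $Q$ uses an even number of edges of each $E_{\mathcal C}$.*

*Proof.* Consider the graph of cut edges of $G$ among the vertices in the window, and let $\mathcal K$ be one of its components. It has at most $\Delta^2$ vertices, so all its strained vertices are in one group. It therefore suffices to show that the walk uses an even number of edges of $\mathcal K$.

Suppose this number is odd. Let $\mathcal K_\pm$ be the vertices of $\mathcal K$ with $\tau=\pm1$. Map the window to $[0,1]^2$ by
$$\Phi(x)=\Big(\min\Big\{1,\frac{{\rm dist}(x,\mathcal K_+)}{r_s}\Big\},\ \min\Big\{1,\frac{{\rm dist}(x,\mathcal K_-)}{r_s}\Big\}\Big).$$
Since $\mathcal K$ is a component, every vertex of the window is mapped to a side of the square:

| Vertex | Side |
|---|---|
| in $\mathcal K$, with $\tau=+1$ | left |
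| in $\mathcal K$, with $\tau=-1$ | bottom |
| outside $\mathcal K$, with $\tau=-1$ | right |
| outside $\mathcal K$, with $\tau=+1$ | top |

Every nonempty cell is therefore mapped into the frame of width $\delta$ along the boundary of the square.

Turn the walk into a closed curve by joining consecutive representatives within their two cells. The image of each step lies in the strips of width $\delta$ along the sides of both its endpoints. Opposite strips are disjoint. So the winding number of the image around $(\delta,1-\delta)^2$ is the signed number of steps between the left side and the bottom side. These steps are exactly the edges of the walk in $\mathcal K$, so the winding number is odd.

The curve is contractible in the window. Hence the image of $\Phi$ contains $(\delta,1-\delta)^2$, and this square must be covered by the images of empty cells. Both coordinates of $\Phi$ are $r_s^{-1}$-Lipschitz, so its Jacobian is at most $r_s^{-2}$ almost everywhere. By the area formula, the empty cells have area at least $(1-2\delta)^2r_s^2$. Then $Q$ is a defect, a contradiction. ∎

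*Avoiding the defects.* From now on, measure distance in cells. Put $\ell=\lceil10(K+2)\Delta\log n\rceil$, which is $o(m)$. Tile the inner square by squares of side $\ell$, and call a tile *dirty* if there is a defect within distance $2\ell$ of it. By (C.1), (C.3) and the hypothesis $\Delta\ge(2\pi+\epsilon)\log\log n$, a tile is dirty with probability
$$O\big(\Delta^2(\log n)^2e^{-(1-2\delta)^2\Delta/\pi}\big)=o(1).$$

Let $Z$ be the union of the closed dirty tiles and closed bad cells in the inner square. A component of $K$ or more bad cells consists of defects, and so is covered by dirty tiles. A smaller component cannot join tiles that do not touch. Thus each component of $Z$ either consists of bad cells alone, or contains a connected set of $j\geq1$ dirty tiles and has diameter $O(j\ell)$.

Apply (F2) and count connected sets, once for cells and once for tiles. The sum of the squared diameters of the components of $Z$ has expectation $o(m^2)$. By Lemma 13, w.h.p. all but $o(m^2)$ cells of the inner square are joined to one another by paths of $\Lambda$ that avoid the dirty tiles.

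*Comparing colors.* Suppose such a path $P$ joins two cells of different colors. Then it uses an odd number of edges of some $E_{\mathcal C}$. Consider the edges dual to $E_{\mathcal C}$ in the plane dual of $\Lambda$, and keep the components that cross $P$.

Away from the defects, a face of $\Lambda$ is either a grid square or a union of grid squares around one component of fewer than $K$ bad cells. Such a face has diameter at most $K+2$ and lies in the window of a cell that is not a defect. By Lemma 14, applied to its boundary walks, it has even degree in the dual of $E_{\mathcal C}$.

By Lemma 9, $(K+2)(|E_{\mathcal C}|+2)<\ell$. Exploring the kept components one face at a time from $P$, we therefore stay within distance $\ell$ of $P$ and never reach a defect. All degrees in these components are even, so they decompose into cycles. One of the cycles crosses $P$ an odd number of times and hence encloses an endpoint of $P$. That endpoint is within distance $O(|\mathcal C|)$ of a vertex of $\mathcal C$.

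The number of cells that are this close to some group is
$$O\Big(\sum_{\mathcal C}|\mathcal C|^3\Big)=o(m^2),$$
by Lemma 9. After discarding them, all remaining cells in the main component have the same color. This completes the proof of Lemma 11. ∎
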